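# The exact asymptotic trade-off between degree and dimension for polynomial–Gaussian sign-uncertainty bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Computer-assisted bounds for sign uncertainty and sphere packing are usually certified by a polynomial times a Gaussian. In high dimension $d$, polynomials of sublinear degree reach the radius $(1+o(1))\sqrt{d/2\pi}$, whereas unrestricted functions reach $(1+o(1))\sqrt d/\pi$. This study determines the transition between the two values.

We construct an explicit function $\Lambda$ from elliptic integrals. We prove that the optimal radius $\rho$ at degree $n$, with the self-dual Gaussian, satisfies $\log(d/2\pi\rho^2)\sim\Lambda(n/d)$ whenever $n$ and $d$ both tend to infinity. This holds for both Fourier eigenvalues, and for Cohn–Elkies functions normalized by $f(0)=\widehat f(0)$.

In particular, no degree linear in $d$ attains the constant $1/\pi$, as Cohn, Dong and Gonçalves conjectured. At degree $cd$ the limiting relative excess over $1/\pi$ is asymptotic to $2e^{-\pi(2c+1)}$ as $c\to\infty$.

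---

The sign-uncertainty problem asks how early a Fourier eigenfunction that vanishes at the origin can become non-negative and remain so. Bourgain, Clozel and Kahane posed it for the eigenvalue $+1$ [1]. Cohn and Gonçalves introduced the $-1$ version [2], which is closely tied to the Cohn–Elkies bound for sphere packing [3]. Numerical work on these problems [2–5] relies on the ansatz

$$
f(\mathbf x)=P(\pi|\mathbf x|^2)\,e^{-\pi|\mathbf x|^2},\qquad \mathbf x\in\mathbb R^d,\quad P\in\mathbb R[u],\quad \deg P\le n. \tag{1}
$$

Roeling recently combined a convex search in this family with exact certification [5]. That search is reliable up to degree about $38$, and its normalized radii $\rho\sqrt{2\pi/d}$ decrease towards $1$ over the dimensions tested. This raises the question of how much further a given degree can take such certificates.

The two extremes are known. Cohn, Dong and Gonçalves proved that the best radius is $(1+o(1))\sqrt{d/2\pi}$ when $3\le n=o(d)$ [6]. Without the restriction (1), the optimal radii satisfy

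$$
A_\pm(d)=(1+o(1))\sqrt d/\pi. \tag{2}
$$

This was predicted in [4] and proved by OpenAI [7]. For $n\sim cd$, the quadrature bound of [6] excludes the constant $1/\pi$ only when $c<(\pi-2)^2/8\pi\approx0.052$. Its authors asked for a precise relation between degree, dimension and radius, and conjectured that $c$ must tend to infinity. Here we find the asymptotic relation and prove the conjecture.

## Overview

The Mellin transform converts (1) into a gamma factor times a polynomial of the same degree. Three ideas are taken from [7]: working in Mellin coordinates, bounding the radius through the $L^1$ mass of a ball, and constructing examples by a saddle-point argument in which a low-degree factor sets the sign.

The new step is to identify the best placement of a limited number of Mellin zeros. They lie on two parallel segments, with a density given by a weighted equilibrium problem in the sense of [8], which we solve by conformal mapping. The resulting potential bounds every admissible polynomial. The same potential, modified and discretized, produces matching examples.

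## One function of $n/d$ determines the optimal radius

We use $\widehat f(\boldsymbol\xi)=\int f(\mathbf x)e^{-2\pi i\langle\mathbf x,\boldsymbol\xi\rangle}d\mathbf x$. For $s=\pm$, let $\rho_s(d,n)$ be the infimum of the radii $\rho$ for which a non-zero function (1) satisfies

$$
\widehat f=sf,\qquad f(0)=0,\qquad f(\mathbf x)\ge0\quad(|\mathbf x|\ge\rho).
$$

Define $\rho_{\rm LP}(d,n)$ in the same way from the conditions

$$
f(0)=\widehat f(0)>0,\qquad \widehat f\ge0,\qquad f(\mathbf x)\le0\quad(|\mathbf x|\ge\rho).
$$

We measure the gain over the low-degree value by

$$
\Delta_s(d,n)=\log\frac{d}{2\pi\rho_s(d,n)^2},\qquad s\in\{+,-,{\rm LP}\}.
$$

For $0<k<1$, let $K$ and $E$ be the complete elliptic integrals of modulus $k$, and put $k'=\sqrt{1-k^2}$. Set

$$
\beta=\frac{2K}{\pi},\qquad \alpha=k'\beta,\qquad b=\beta\sqrt{E/K},\qquad
Y(t)=\int_\alpha^t\frac{(b^2-r^2)\,dr}{\sqrt{(r^2-\alpha^2)(\beta^2-r^2)}}.
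$$

The equations

$$
c=\frac1{2\pi}\int_\alpha^\beta\arctan\frac{Y(t)}2\,dt,\qquad
\Lambda=\frac{2\alpha}{\pi}\int_\alpha^\beta\frac{\arctan(Y(t)/2)}{t^2-\alpha^2}\,dt \tag{3}
$$

define an increasing homeomorphism $c\mapsto\Lambda(c)$ from $(0,\infty)$ onto $(0,\log\frac\pi2)$ (Lemma 2). Our main result, Theorem 7, states that for all three problems

$$
\boxed{\ \Delta_s(d,n)=(1+o(1))\,\Lambda(n/d)\qquad\text{as }\min(n,d)\to\infty.\ }
$$

In particular, if $d\to\infty$ and $n/d\to c\in(0,\infty)$, then

$$
\frac{\rho_s(d,n)}{\sqrt d}\longrightarrow R(c):=\frac{e^{-\Lambda(c)/2}}{\sqrt{2\pi}}. \tag{4}
$$

The corresponding Cohn–Elkies density bound, the volume of a ball of radius $\rho_{\rm LP}/2$, is $\bigl(\frac12e^{(1-\Lambda(c))/2}+o(1)\bigr)^d$. In this regime all asymptotically optimal eigenfunctions have the same limiting distribution of Mellin zeros (Proposition 9).

## Linear degree never reaches the unrestricted constant

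We have $R(c)>1/\pi$ for every finite $c$, and

$$
R(c)=\frac1\pi\Bigl(1+(2+o(1))\,e^{-\pi(2c+1)}\Bigr)\qquad(c\to\infty). \tag{5}
$$

This proves the conjecture of [6] (Corollary 8). It also shows that, as $\varepsilon\to0$, the limiting constant $(1+\varepsilon)/\pi$ is reached at the degree ratio

$$
c=\frac1{2\pi}\log\frac2\varepsilon-\frac12+o(1).
$$

## Low degree crosses the ceiling by a computable margin

For $n\to\infty$ with $n=o(d)$, we obtain the second term in the theorem of [6]:

$$
\rho_s(d,n)=\sqrt{\frac d{2\pi}}\left(1-(1+o(1))\sqrt{\frac n{2d}}\right). \tag{6}
$$

The quadrature bound of [6], used as a numerical safeguard in [5], permits a correction $\sqrt2$ times as large.

For fixed $n$ and $s=\pm$, the correction is governed by a zero of a Hermite polynomial (Proposition 10). At the degree limit of [5],

$$
\rho_+(d,38)\sqrt{2\pi/d}=1-\frac{3.436\ldots+o(1)}{\sqrt d}.
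$$

The exact optimum at that degree therefore falls below $1$ and then returns to $1$ from below.

## Discussion

The degree limits a certificate by limiting the height up to which its Mellin polynomial can offset the decay of the gamma factor. For small $c$ this height is of order $\sqrt c$, which explains the square root in (6). For large $c$ it is about $4c$. Its influence on the real axis then decays exponentially along a strip, which explains (5).

The results have definite limits. They are asymptotic in $d$ and improve no bound in a particular small dimension. They do not improve the packing exponent of [7]. The Gaussian width is fixed, and in the Cohn–Elkies problem so is the normalization $f(0)=\widehat f(0)$. Releasing either one gives a different problem at fixed degree, which we do not treat. No proof below uses numerical computation.

## Methods

### 1. Mellin formulation

Write $\lambda=d/4$, $u=\pi|\mathbf x|^2$, $f=F(u)=P(u)e^{-u}$ and $\zeta=x+iy$. To $P=\sum p_ju^j$ we attach

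$$
Q(\zeta)=\sum_jp_j(\lambda+\lambda\zeta)_j,
$$

where $(\cdot)_j$ is the rising factorial. This is a degree-preserving bijection of real polynomials. Checking monomials gives

$$
\int_0^\infty F(u)u^{\lambda(1+\zeta)-1}du=\Gamma(\lambda+\lambda\zeta)Q(\zeta)\qquad(x>-1), \tag{7}
$$

$$
F(u)=\sum_{j\ge0}\frac{(-u)^j}{j!}\,Q(-1-j/\lambda). \tag{8}
$$

The operator $\mathcal D=-u\partial_u-\lambda=-\frac12(\mathbf x\cdot\nabla+d/2)$ multiplies (7) by $\lambda\zeta$, so $F=Q(\mathcal D/\lambda)e^{-u}$. It anticommutes with the Fourier transform. Hence $\widehat f$ corresponds to $Q(-\zeta)$, and

$$
f(0)=Q(-1),\qquad \widehat f(0)=Q(1).
$$

If $f$ is admissible for $\rho_{\rm LP}$, then $\widehat f-f$ is admissible for $\rho_-$. It is non-zero, because $\widehat f=f$ would force $P$ to vanish on a ray. Thus

$$
\Delta_{\rm LP}\le\Delta_-. \tag{9}
$$

### 2. The gamma factor

For $a>0$ put

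$$
q_a(y)=\int_0^{|y|}\arctan\frac ta\,dt=\frac12\int_a^\infty\log\Bigl(1+\frac{y^2}{r^2}\Bigr)dr.
$$

This decreases in $a$, and $q_{ra}(ry)=rq_a(y)$ for $r>0$. We have

$$
\frac{|\Gamma(A+iB)|}{\Gamma(A)}=\prod_{j\ge0}\Bigl(1+\frac{B^2}{(A+j)^2}\Bigr)^{-1/2}.
$$

Comparing the logarithm of the product with an integral gives

$$
\frac{e^{-\lambda q_a(y)}}{\sqrt{1+y^2/a^2}}\le\frac{|\Gamma(\lambda a+i\lambda y)|}{\Gamma(\lambda a)}\le e^{-\lambda q_a(y)}. \tag{10}
$$

We also use $\log A-1/A\le\psi(A)\le\log A$, where $\psi=\Gamma'/\Gamma$.

### 3. The two-slit potential

Fix $k$ and note that $\alpha<b<\beta$. On the upper half-plane $\mathbb H$ consider the Schwarz–Christoffel map

$$
Z(w)=\int_0^w\frac{(r^2-b^2)\,dr}{\sqrt{(r^2-\alpha^2)(r^2-\beta^2)}},
$$

with the square root asymptotic to $r^2$. Let $K',E'$ be the elliptic integrals of modulus $k'$. Standard evaluations and Legendre's relation give

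$$
Z(\alpha)=\frac\beta K(EK'+E'K-KK')=1,\qquad Y(\beta)=\frac{b^2K}\beta-\beta E=0.
$$

On $[\alpha,\beta]$ we have $Z(t)=1+iY(t)$, where $Y$ rises to $T:=Y(b)$ and then falls to $0$. Consequently $Z$ maps $\mathbb H$ conformally onto $\mathbb H\setminus\Sigma$, where

$$
\Sigma=\{\pm1+iy:|y|\le T\},
$$

and $Z(w)=w+O(1/w)$ at infinity.

Let $\varphi(t)=\arctan(Y(|t|)/2)$ for $\alpha\le|t|\le\beta$, and let $\varphi=0$ elsewhere. Define

$$
W(Z(w))=\frac1\pi\int_{\mathbb R}\frac{\varphi(t)\,dt}{w-t},\qquad h=-\operatorname{Im}W.
$$

By reflection, $W$ extends to an odd holomorphic function on $\mathbb C\setminus\Sigma$. Since $\varphi$ is Hölder continuous, $W$ is bounded and has continuous one-sided boundary values.

The function $h\circ Z$ is the Poisson integral of $\varphi$. Hence $h=0$ on the real axis, and $h=\arctan(y/2)$ on both sides of both slits. By (3),

$$
W(\zeta)=\frac{4c}\zeta+O(\zeta^{-3}),\qquad W(1-0)=-\Lambda.
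$$

The jump

$$
2\pi\omega(y)=W(1+0+iy)-W(1-0+iy)
$$

is real, even and continuous, and it vanishes at $y=\pm T$. Cauchy's formula gives

$$
W(\zeta)=\int_{-T}^T\Bigl(\frac1{\zeta-1-it}+\frac1{\zeta+1-it}\Bigr)\omega(t)\,dt,\qquad \int_0^T\omega=c.
$$

Finally set

$$
U(\zeta)=\int_{-T}^T\log\bigl|(\zeta-1-it)(\zeta+1-it)\bigr|\,\omega(t)\,dt+\text{const},\qquad U(1)=0.
$$

This function is continuous, and even in both $x$ and $y$. Off $\Sigma$ it satisfies $U_x-iU_y=W$, so $U_y=h$. At infinity $U=4c\log|\zeta|+O(1)$.

## Supplementary Methods

We write $A\ll B$ for $A=O(B)$, and $A\asymp B$ when both $A\ll B$ and $B\ll A$.

### 4. Properties of the potential

**Lemma 1 (Comparison).** The following statements hold for every $k$.

(a) For $y\ge0$,
$$
0\le h(x+iy)\le\min\Bigl\{\arctan\frac y{1+|x|},\ \arctan\frac T2\Bigr\}.
$$

(b) We have $U(x+iy)-U(x)\le q_{1+|x|}(y)$ everywhere, and $U=q_2(y)$ on $\Sigma$.

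(c) The density $\omega$ is non-negative and non-increasing on $[0,T]$.

(d) For $0\le x<1$, we have $-\Lambda\le W(x)\le-\Lambda+1-x$.

*Proof.* The Poisson representation gives $0\le h\le\arctan(T/2)$. On $\mathbb H$, the function

$$
g=\arctan\frac y{1+|x|}=\min\{\arg(1+\zeta),\arg(1-\bar\zeta)\}
$$

is non-negative and superharmonic. It agrees with $h$ on the real axis and on the slits, and $h\to0$ at infinity. The maximum principle gives $h\le g$, proving (a).

Integration in $y$ gives (b), with the lines $x=\pm1$ covered by continuity.

For $0<y<T$, the function $h$ is smooth up to each side of the slit, because its boundary values are real analytic. The Cauchy–Riemann equations give

$$
2\pi\omega'(y)=h_x(1+0+iy)-h_x(1-0+iy).
$$

Since $h\le g$ with equality on the slit, the first term is at most $g_x(1+iy)$ and the second is at least $g_x(1+iy)$. Hence $\omega'\le0$. As $\omega(T)=0$, this proves (c).

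Finally, (a) gives $W'(x)=-h_y(x)\in[-1,0]$ on $[0,1)$, which proves (d). ∎

**Lemma 2 (Dependence on the modulus).** The quantities $T$ and $c$ are increasing homeomorphisms from $0<k<1$ onto $(0,\infty)$. The function $\Lambda(c)$ is continuous and strictly increasing, with

$$
\Lambda(c)\sim\sqrt{2c}\quad(c\to0),\qquad \log\frac\pi2-\Lambda(c)\sim4e^{-\pi(2c+1)}\quad(c\to\infty). \tag{11}
$$

Moreover $T\asymp\sqrt c+c$. On each range $0<c\le c_0$, we have $\Lambda\asymp T$ and $\omega(0)\ll T$.

*Proof.* Dominated convergence shows that $T$, $c$, $\Lambda$ and

$$
2\pi\omega(0)=\Lambda+\frac{2\beta}\pi\int_\alpha^\beta\frac{\varphi(t)\,dt}{\beta^2-t^2}
$$

are continuous in $k$.

*The limit $k\to0$.* Here $\alpha,\beta\to1$. Put $\ell=(\beta-\alpha)/2$ and $t=(\alpha+\beta)/2+\ell v$, and let $v_b$ correspond to $t=b$. Then

$$
\frac{dY}{dv}=\frac{\ell(v_b-v)(1+O(\ell))}{\sqrt{1-v^2}}.
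$$

The condition $Y(\beta)=0$ forces $v_b=O(\ell)$. Integrating from the nearer endpoint gives $Y=\ell\sqrt{1-v^2}\,(1+O(\ell))$. Therefore

$$
T\sim\ell,\qquad c\sim\ell^2/8,\qquad\Lambda\sim\ell/2,\qquad2\pi\omega(0)\sim\ell.
$$

*The limit $k\to1$.* We use the classical estimates $k'\sim4e^{-K}$ and $E-1=O(k'^2K)$. They give $\log(1/\alpha)\sim\pi\beta/2$ and $E-1=O(\alpha^2/\beta)$. Also $b^2=2E\beta/\pi$.

Put $Y_\infty(t)=\frac2\pi\operatorname{arcosh}(t/\alpha)$ and $\varphi_\infty=\arctan(Y_\infty/2)$. Substituting $t=\alpha\cosh\pi v$ gives

$$
\frac{2\alpha}\pi\int_\alpha^\infty\frac{\varphi_\infty\,dt}{t^2-\alpha^2}
=2\int_0^\infty\frac{\arctan v}{\sinh\pi v}\,dv
=\int_0^\infty e^{-r}\tanh\frac r2\,\frac{dr}r=\log\frac\pi2. \tag{12}
$$

The second equality uses $\arctan v=\int_0^\infty e^{-r}\sin(rv)\,dr/r$. The third follows from Frullani's integral and Wallis's product.

For $\alpha<t\le\beta/2$,

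$$
\sqrt{t^2-\alpha^2}\,(Y'-Y_\infty')=\frac{2E/\pi-t^2/\beta}{\sqrt{1-t^2/\beta^2}}-\frac2\pi=O(t^2/\beta).
$$

Hence, in this range,

$$
|Y-Y_\infty|\ll\frac{t\sqrt{t^2-\alpha^2}}\beta,\qquad
\int_\alpha^t\frac{|Y-Y_\infty|}{r^2-\alpha^2}\,dr\ll\frac t\beta. \tag{13}
$$

In particular $Y(\sqrt\alpha)\sim\beta/2$ and $T=Y(b)\sim\beta$.

Integrating $Y'$ backwards from $\beta$ shows that $Y(t)\sim\sqrt{\beta^2-t^2}$ uniformly on $[v\beta,\beta)$, for each fixed $v\in(0,1)$. Since $Y$ is unimodal and $Y_\infty$ is increasing,

$$
\min(Y,Y_\infty)\gg\sqrt{\beta^2-t^2}\qquad(\sqrt\alpha\le t\le\beta). \tag{14}
$$

Now integrate $|\varphi_\infty-\varphi|/(t^2-\alpha^2)$ over three ranges.

- On $[\alpha,\sqrt\alpha]$, estimate (13) gives $O(\sqrt\alpha/\beta)$.
- On $[\sqrt\alpha,\beta/2]$, estimate (14) gives $|\varphi_\infty-\varphi|\ll\beta^{-2}|Y_\infty-Y|$. The contribution is $O(\beta^{-2})$ by (13).
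- On $[\beta/2,\beta]$, both angles equal $\pi/2+O((\beta^2-t^2)^{-1/2})$. The contribution is again $O(\beta^{-2})$.

Subtracting (3) from (12) therefore leaves

$$
\log\frac\pi2-\Lambda=\frac{2\alpha}\pi\left(\int_\beta^\infty\frac{\varphi_\infty\,dt}{t^2-\alpha^2}+o(1/\beta)\right)\sim\frac\alpha\beta\sim4e^{-K}.
$$

By (14) and dominated convergence in the variable $v=t/\beta$,

$$
2\pi c=\frac\pi2(\beta-\alpha)-\int_\alpha^\beta\arctan\frac2Y\,dt
=K-\int_0^1\frac{2\,dv}{\sqrt{1-v^2}}+o(1)=K-\pi+o(1).
$$

This completes the proof of (11). Together with continuity, the two limits also give the stated orders of magnitude.

*Monotonicity.* The height $T$ determines the normalized conformal map, and hence $k$. Thus $k\mapsto T$ is a continuous injection, and it is increasing in view of its limits.

Suppose $T_1<T_2$. By Lemma 1(a), $h_2-h_1$ has non-negative boundary values on $\mathbb H\setminus\Sigma_2$, and they are positive on the added parts of the slits. So $h_2>h_1$ in that domain. We have

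$$
\Lambda=\int_0^1h_y(x)\,dx,\qquad h=\frac{4cy}{|\zeta|^2}+O(|\zeta|^{-3}).
$$

Hopf's boundary lemma on $(0,1)$ gives $\Lambda_1<\Lambda_2$. Applied at infinity, in the coordinate $-1/\zeta$, it gives $c_1<c_2$. ∎

From now on the potential is the one with $c=n/d$. Thus $\lambda U=n\log|\zeta|+O(1)$ at infinity.

### 5. The degree obstruction

**Proposition 3 (Lower bound for the radius).** There is an absolute constant $C$ such that, for $s=\pm$ and $2\le n\le e^d$,

$$
\Delta_s(d,n)\le\Lambda(n/d)+C\sqrt{\frac{\log n}d}.
$$

*Proof.* Let $F$ be admissible, with $F\ge0$ on $[u_0,\infty)$. Normalize it by $\int_0^\infty|F|u^{2\lambda-1}du=\Gamma(2\lambda)$. Since $Q(1)=0$, the negative part of $F$ carries half of this integral. Hence

$$
\int_0^{u_0}|F|u^{2\lambda-1}du\ge\tfrac12\Gamma(2\lambda). \tag{15}
$$

By (7), (10) and the parity of $Q$,

$$
|Q(\pm1+iy)|\le(1+T)e^{\lambda q_2(y)}\qquad(|y|\le T).
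$$

The function $\log|Q|-\lambda U$ is subharmonic off $\Sigma$. It is bounded above near infinity because $\deg Q\le n$. Lemma 1(b) and the maximum principle give

$$
|Q|\le(1+T)e^{\lambda U}\qquad\text{on }\mathbb C. \tag{16}
$$

Take $0<\varepsilon\le1$, and put $x=1-\varepsilon$ and $a=2-\varepsilon$. Lemma 1(d) gives $U(x)\le\varepsilon\Lambda$. The even function

$$
G(y)=q_a(y)-U(x+iy)+U(x)
$$

is non-negative by Lemma 1(b). For $y\ge2T$, Lemma 1(a) gives

$$
G'(y)\ge\arctan T-\arctan\frac T2\ge\frac T{2(1+T^2)}. \tag{17}
$$

Consequently

$$
J:=\int_{\mathbb R}e^{-2\lambda G}dy\le4T+\frac{2(1+T^2)}{\lambda T}.
$$

Plancherel's theorem for (7), together with (10) and (16), yields

$$
\int_0^\infty F^2u^{2\lambda a-1}du\le\frac\lambda{2\pi}(1+T)^2\,\Gamma(\lambda a)^2e^{2\lambda\varepsilon\Lambda}J. \tag{18}
$$

Apply Cauchy–Schwarz to (15), using $\int_0^{u_0}u^{2\lambda\varepsilon-1}du=u_0^{2\lambda\varepsilon}/(2\lambda\varepsilon)$. The result is

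$$
\frac{\Gamma(2\lambda)}{\Gamma(\lambda a)}\le(1+T)\sqrt{\frac J{\pi\varepsilon}}\;(e^\Lambda u_0)^{\lambda\varepsilon}.
$$

The logarithm of the left side is at least $\lambda\varepsilon\psi(\lambda a)\ge\lambda\varepsilon(\log2\lambda-\varepsilon-1/\lambda)$. Therefore

$$
\log\frac{2\lambda}{u_0}\le\Lambda+\varepsilon+\frac1\lambda+\frac1{\lambda\varepsilon}\log\left((1+T)\sqrt{\frac J{\pi\varepsilon}}\right). \tag{19}
$$

Choose $\varepsilon=\sqrt{(\log n)/d}$. Lemma 2 gives $T\le T/\varepsilon\ll n$ and $\lambda T^2\gg n$. The last logarithm in (19) is thus at most a constant times $\log n$. Since $2\lambda/u_0=d/(2\pi\rho^2)$ when $u_0=\pi\rho^2$, the proposition follows. ∎

### 6. The matching construction

Fix $c_0$ and let $n\to\infty$ with $n\le c_0d$. Then $\lambda\to\infty$, the height $T$ is bounded, and Lemma 2 gives

$$
\lambda T^2\asymp n,\qquad\Lambda\asymp T,\qquad\omega(0)\ll T. \tag{20}
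$$

Fix $\kappa>0$, small in terms of $c_0$, and put

$$
\eta=\kappa T\le1,\qquad\sigma=1+2\eta,\qquad\delta=\kappa^2T.
$$

Unless stated otherwise, constants in this section may depend on $c_0$ and $\kappa$.

We move the slits outwards, reduce their mass, and open a gap at the real axis. Let

$$
d\nu(t)=\theta\sigma^{-1}\omega(t/\sigma)\,dt\qquad(\delta\le t\le\sigma T).
$$

For small $\kappa$, the total mass of $\lambda\nu$ lies between $\theta n/8$ and $\theta n/4$. For large $n$ we can therefore choose $\theta\in[1-2\kappa,1-\kappa]$ so that this mass is an integer $N$.

Divide $[\delta,\sigma T]$ into $N$ intervals of $\lambda\nu$-mass one, and choose a point $t_j$ in each. Set

$$
S(\zeta)=\prod_{j=1}^N\bigl((\zeta-\sigma)^2+t_j^2\bigr)\bigl((\zeta+\sigma)^2+t_j^2\bigr).
$$

This polynomial is even and positive on $\mathbb R$. Its degree is $4N\le(1-\kappa)n\le n-3$ for large $n$.

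Its zeros lie on the four segments $\{\pm\sigma\pm it:\delta\le t\le\sigma T\}$. The distance from a real point $x$ to these segments is $D=\sqrt{(|x|-\sigma)^2+\delta^2}$. Treating $|x|\le2\sigma$ and $|x|>2\sigma$ separately, we obtain

$$
T\ll D\ll1+|x|,\qquad\frac{\lambda D^2}{1+|x|}\gg n. \tag{21}
$$

**Lemma 4 (Growth on vertical lines).** For large $n$ and all real $x,y$,

$$
|S(x+iy)|\le S(x)\exp\bigl((1-\kappa/2)\lambda q_{1+|x|}(y)\bigr).
$$

*Proof.* Put $V(\zeta)=\sum_{\pm,\pm}\int\log|\zeta\pm\sigma\pm it|\,d\nu(t)$. Then

$$
V(\zeta)=\theta U(\zeta/\sigma)-U_0(\zeta)+\text{const}, \tag{22}
$$

where $U_0$ is the potential of the mass removed from $|t|<\delta$ on the two lines.

By Lemma 1(c), the removed density is a non-negative mixture of indicators of intervals $[-r,r]$. For real $X$, the integral $\int_{-r}^r\log|X+i(y-t)|\,dt$ increases with $|y|$. Thus $U_0(x+iy)\ge U_0(x)$, and Lemma 1(b) gives

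$$
V(x+iy)-V(x)\le\frac\theta\sigma q_{\sigma+|x|}(y)\le(1-\kappa)q_{1+|x|}(y).
$$

It remains to show that $\mathcal E=\log|S|-\lambda V$ satisfies

$$
\mathcal E(x+iy)-\mathcal E(x)\le o(1)\,\lambda q_{1+|x|}(y) \tag{23}
$$

uniformly in $x$ and $y$. For any function $g$ of bounded variation on $[\delta,\sigma T]$, the choice of the $t_j$ gives

$$
\Bigl|\sum_jg(t_j)-\lambda\int g\,d\nu\Bigr|\le\operatorname{Var}g. \tag{24}
$$

Suppose first that $|y|\le D/2$. Applying (24) to $(\zeta\pm\sigma\pm it)^{-2}$ gives $\mathcal E_{yy}=O(T/D^3)=O(D^{-2})$. As $\mathcal E$ is even in $y$, the left side of (23) is $O(y^2/D^2)$. In this range $q_{1+|x|}(y)\gg y^2/(1+|x|)$, so (23) follows from (21).

Suppose next that $|y|>D/2$. Then $\lambda q_{1+|x|}(y)\gg n$ by (21), and $\mathcal E(x)=O(T/\delta)=O(1)$ by (24).

To bound $\mathcal E(x+iy)$ from above, replace each kernel $\log|\cdot|$ by $\log\max(|\cdot|,r)$, where $r=T/n$. This can only increase the sum. It increases each of the four integrals against $\lambda\nu$ by at most $2r\lambda\omega(0)=O(1)$. Each truncated kernel has variation at most $2\log(1+\sigma T/r)$. Hence $\mathcal E(x+iy)\le O(\log n)$, and (23) follows. ∎

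For a real polynomial $p$ of degree at most three, let $F_p$ be the function with Mellin polynomial $Q=Sp$. For $x>-1$ define $u(x)$ by

$$
\log u(x)=\psi(\lambda+\lambda x)+\frac{S'(x)}{\lambda S(x)}. \tag{25}
$$

The last term has modulus at most $n/(\lambda\delta)=O(1)$. Thus $u(x)$ is continuous, tends to $0$ as $x\downarrow-1$, and tends to infinity with $x$.

**Lemma 5 (Transfer of sign).** Let $p$ and $x>-1$ vary along a sequence with $n\to\infty$. Suppose that $\lambda(1+x)\to\infty$, and that $\lambda|x-r|^2/(1+x)\to\infty$ for all zeros $r$ of $p$. Then $F_p(u(x))$ eventually has the same strict sign as $p(x)$.

*Proof.* Put $a=1+x$, $A=\lambda a$ and $y=\tau\sqrt{a/\lambda}$. Mellin inversion on the line $\operatorname{Re}\zeta=x$ expresses $F_p(u(x))/p(x)$ as a positive multiple of $\int_{\mathbb R}\Phi(\tau)\,d\tau$, where

$$
\Phi(\tau)=\frac{\Gamma(A+i\tau\sqrt A)}{\Gamma(A)}\,\frac{S(x+iy)}{S(x)}\,u(x)^{-i\lambda y}\,\frac{p(x+iy)}{p(x)}.
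$$

By hypothesis, the last factor tends to $1$ and is eventually bounded by $(1+|\tau|)^3$. For $A\ge1$, concavity of $\arctan$ gives $\lambda q_a(y)=q_A(\tau\sqrt A)\ge q_1(\tau)$. Since $q_{1+|x|}\le q_a$, estimate (10) and Lemma 4 give the integrable majorant

$$
|\Phi(\tau)|\le(1+|\tau|)^3e^{-\kappa q_1(\tau)/2}.
$$

Fix $\tau$. By (21), $|y|/D=O(n^{-1/2})$. Within distance $D/2$ of $x$, the function $L=\log S$ satisfies $L''=O(n/D^2)$ and $L'''=O(n/D^3)$.

Expand the logarithm of the first three factors of $\Phi$. The linear terms cancel by (25), leaving

$$
-\frac{v\tau^2}2+O_\tau(A^{-1/2}+n^{-1/2}),\qquad v=A\psi'(A)+\frac{aL''(x)}\lambda.
$$

The number $v$ is real, and it is bounded by (21). Every subsequence therefore has a further subsequence on which $v\to v_0$. Along it, dominated convergence gives $\int\Phi\to\int e^{-v_0\tau^2/2}d\tau>0$. ∎

**Proposition 6 (Upper bound for the radius).** If $n\to\infty$ with $n\le c_0d$, then $\Delta_s(d,n)\ge(1-o(1))\Lambda(n/d)$ for $s\in\{+,-,{\rm LP}\}$.

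*Proof.* By (9) it is enough to treat $s=+$ and $s={\rm LP}$. Put $x_0=1+\eta$ and

$$
p_+(\zeta)=\zeta^2-1,\qquad p_*(\zeta)=\Bigl(\zeta+1+\frac{\eta^2}2\Bigr)\bigl((\zeta-1)^2+\eta^2\bigr),\qquad p_{\rm LP}(\zeta)=p_*(-\zeta).
$$

The function $F_{p_+}$ is self-dual and vanishes at the origin. The Fourier transform of $F_{p_{\rm LP}}$ is $F_{p_*}$. These two functions have the same positive value at the origin, because $p_*(1)=p_*(-1)>0$.

*Exterior signs.* All zeros $r$ of $p_+$ and $p_{\rm LP}$ have real part at most $1+\eta/2$. For $x\ge x_0$, therefore,

$$
\frac{\lambda|x-r|^2}{1+x}\ge\frac{\lambda(x-1)^2}{4(1+x)}\gg\lambda\eta^2\gg n.
$$

Lemma 5 applies to every sequence of such points. Every $u\ge u(x_0)$ equals $u(x)$ for some $x\ge x_0$. Hence, for large $n$, we have $F_{p_+}>0$ and $F_{p_{\rm LP}}<0$ throughout $[u(x_0),\infty)$.

*Positivity of $F_{p_*}$.* Suppose that $F_{p_*}(u(x))\le0$ along a sequence with $n\to\infty$. Passing to a subsequence, we may assume that $A=\lambda(1+x)$ either tends to infinity or is bounded.

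In the first case, $\lambda|x-r|^2/(1+x)$ is at least $A$ at the zero $r=-1-\eta^2/2$, and it is $\gg n$ at $r=1\pm i\eta$. Since $p_*(x)>0$, Lemma 5 gives a contradiction.

In the second case, $u(x)$ is bounded by (25). For $Q=Sp_*$ write

$$
\frac{Q(-1-j/\lambda)}{Q(-1)}=\prod_{Q(r)=0}(1+jz_r),\qquad z_r=\frac1{\lambda(1+r)}.
$$

The zeros of $S$ have $|z_r|\le1/(\lambda\delta)\ll1/n$. Those of $p_*$ have $|z_r|\le2/(\lambda\eta^2)\ll1/n$. On a further subsequence, $\sum z_r$ tends to a real number $z$. The product then tends to $e^{jz}$ and is bounded by $e^{Cj}$.

By (8), $F_{p_*}(u)/F_{p_*}(0)\to\exp(-e^zu)$ uniformly for bounded $u$. This is again a contradiction. Hence $F_{p_*}>0$ on $[0,\infty)$ for large $n$.

*The radius.* In this step, dependence of constants on $\kappa$ is shown explicitly. By (22), and by (24) applied to $(x_0\pm\sigma\pm it)^{-1}$,

$$
\frac{S'(x_0)}{\lambda S(x_0)}=\frac\theta\sigma W(x_0/\sigma)-\partial_xU_0(x_0)+O\Bigl(\frac T{\lambda\delta^2}\Bigr).
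$$

The error term is $O_\kappa(T/n)$. Lemma 1(d) gives $W(x_0/\sigma)\le-\Lambda+\eta$, and $\theta/\sigma=1-O(\kappa)$. The removed mass is at most $4\delta\omega(0)$ and lies at distance at least $\eta$ from $x_0$. Thus $|\partial_xU_0(x_0)|\le4\kappa\omega(0)$.

Using (20) and $\psi(\lambda(2+\eta))\le\log2\lambda+\eta/2$, we obtain

$$
\Delta_s(d,n)\ge\log\frac{2\lambda}{u(x_0)}\ge\Lambda\bigl(1-O(\kappa)-O_\kappa(1/n)\bigr).
$$

Let $n\to\infty$ and then $\kappa\to0$. ∎

### 7. Main asymptotic theorem

**Theorem 7 (Degree–dimension trade-off).** For $s\in\{+,-,{\rm LP}\}$,

$$
\frac{\Delta_s(d,n)}{\Lambda(n/d)}\longrightarrow1\qquad\text{as }\min(n,d)\to\infty.
$$

*Proof.* By passing to subsequences, we may assume that $n/d$ is bounded or tends to infinity.

In the first case, $\sqrt{(\log n)/d}=o(\sqrt{n/d})=o(\Lambda(n/d))$. The theorem follows from Propositions 3 and 6 and inequality (9).

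In the second case, $\Lambda(n/d)\to\log(\pi/2)$. Since $\Delta_s$ is non-decreasing in $n$, the first case gives $\liminf\Delta_s\ge\Lambda(c)$ for every fixed $c$. Hence $\liminf\Delta_s\ge\log(\pi/2)$. Conversely, $\rho_\pm(d,n)\ge A_\pm(d)$, so (2) and (9) give $\limsup\Delta_s\le\log(\pi/2)$. This is the only use of (2). ∎

**Corollary 8 (Conjecture of Cohn, Dong and Gonçalves).** For each of the three problems, formulas (4), (5) and (6) hold. As $d\to\infty$, we have $\rho_s(d,n)\sim\sqrt d/\pi$ if and only if $n/d\to\infty$.

*Proof.* The formulas, and the sufficiency of $n/d\to\infty$, follow from Theorem 7 and (11). If $n\le cd$ along a subsequence, then along it

$$
\rho_s(d,n)\ge\rho_s(d,\lceil cd\rceil)\sim R(c)\sqrt d.
$$

By Lemma 2, $R(c)>1/\pi$. ∎

**Proposition 9 (Zeros of near-extremizers).** Let $s=\pm$, $d\to\infty$ and $n/d\to c\in(0,\infty)$. Suppose that admissible eigenfunctions (1) have radii $(R(c)+o(1))\sqrt d$. Then $\lambda^{-1}$ times the zero-counting measure of $Q$ converges weakly to the measure with density $\omega$ on each of the two slits belonging to $c$.

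*Proof.* Normalize as in Proposition 3 and put $v_d=\lambda^{-1}\log|Q|$. The potentials depend continuously on $c$, so (16) gives $v_d\le U+o(1)$ locally uniformly, where $U$ now belongs to the limit $c$.

We use the compactness theorem for subharmonic functions [9, Theorem 4.1.9]. Every subsequence has a further subsequence that converges either in $L^1_{\rm loc}$ to a subharmonic function $v\le U$, or locally uniformly to $v\equiv-\infty$. In both cases $\limsup_d\sup(v_d-U)\le\sup(v-U)$ on each compact set.

Suppose that $v\ne U$. Then $U-v$ is identically infinite, or positive and superharmonic, on the connected domain $\mathbb C\setminus\Sigma$. This domain satisfies a uniform interior disc condition. Hopf's barrier argument therefore gives $\gamma>0$ such that

$$
U-v\ge\gamma\operatorname{dist}(\zeta,\Sigma)\qquad(0\le x<1,\ |y|\le3T).
$$

Fix a small $\varepsilon<\gamma$. On the line $x=1-\varepsilon$, estimate (16) improves by the factor $e^{-\lambda(\gamma\varepsilon-o(1))}$ for $|y|\le3T$. By (17), the range $|y|>3T$ contributes $O(e^{-\gamma'\lambda})$ to $J$, with $\gamma'>0$ independent of $\varepsilon$.

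For small $\varepsilon$ we may thus replace $J$ in (18) by $e^{-2\lambda(\gamma\varepsilon-o(1))}$. Inequality (19) becomes

$$
\log(2\lambda/u_0)\le\Lambda(c)+\varepsilon-\gamma+o(1),
$$

contrary to the assumption on the radii.

Hence $v_d\to U$ in $L^1_{\rm loc}$, and taking Laplacians gives convergence of the measures. No mass escapes, since their total masses are at most $n/\lambda\to4c$. ∎

### 8. Fixed degree

The following argument combines a scaling limit in the spirit of [10] with Gauss quadrature as used in [6]. Let $\mathrm{He}_M$ be the monic Hermite polynomial for the standard normal law, and let $\xi_M$ be its largest zero.

**Proposition 10 (Fixed degree).** Fix $n\ge3$. Put $\iota=0$ for $s=+$ and $\iota=1$ for $s=-$, and let $M=\lfloor(n+2-\iota)/4\rfloor$. Then

$$
\Delta_s(d,n)=(\xi_M+o(1))\sqrt{2/d}\qquad(d\to\infty).
$$

*Proof.* Put $\varepsilon=\sqrt{2/d}$ and $u=2\lambda(1+\varepsilon t)$. We must show that the optimal last sign change, in the variable $t$, tends to $-\xi_M$.

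On the polynomial factor $P$, the operator $\mathcal D/\lambda$ acts as $1+2\varepsilon B$, where $B=t-(1+\varepsilon t)\partial_t$. The Mellin polynomials that have the required parity and vanish at $-1$ have the basis

$$
\zeta^\iota\Bigl(\frac{\zeta^2-1}{4\varepsilon}\Bigr)^j,\qquad1\le j\le m:=\Bigl\lfloor\frac{n-\iota}2\Bigr\rfloor.
$$

Here $m\in\{2M-1,2M\}$. The corresponding polynomials in $t$ are

$$
P_j=(1+2\varepsilon B)^\iota(1+\varepsilon B)^jB^j1.
$$

As $\varepsilon\to0$, they converge coefficientwise to $(t-\partial_t)^j1=\mathrm{He}_j$.

Fix $t_1<-\xi_M$, and suppose that for infinitely many $d$ some non-zero combination of the $P_j$ is non-negative on $[t_1,\infty)$. Normalize the coefficients and pass to a limit. We obtain a non-zero polynomial $H$ of degree at most $2M$, with Gaussian mean zero, that is non-negative on $[t_1,\infty)$.

By the Markov–Lukács theorem, $H=H_0+(t-t_1)H_1$, where $H_0$ and $H_1$ are sums of squares and $\deg H_1\le2M-2$. Gauss quadrature with $M$ nodes shows that the second term has positive mean unless $H_1=0$. The first has positive mean unless $H_0=0$. This is a contradiction.

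Now fix $t_1>-\xi_M$, and put $g=\mathrm{He}_M/(t+\xi_M)$. With $\mathbb E$ denoting the Gaussian mean, the polynomial

$$
H=(t-t_1)g^2+(t_1+\xi_M)\,\mathbb E[g^2]
$$

is monic of degree $2M-1$, has mean zero, and is positive on $[t_1,\infty)$. Write $H=\sum_{j=1}^{2M-1}a_j\mathrm{He}_j$.

For $t\ge1$ we have $B^l1=t^l(1+O(1/t))$, uniformly in $\varepsilon\le1$ and $l\le n$. Each $P_j$ is a non-negative combination of these polynomials, so

$$
P_j=(1+2\varepsilon t)^\iota\bigl(t(1+\varepsilon t)\bigr)^j\bigl(1+O(1/t)\bigr).
$$

Thus $\sum a_jP_j>0$ beyond a point $t_2$ that does not depend on $\varepsilon$. On $[t_1,t_2]$, positivity for large $d$ follows from convergence to $H$. ∎

For $n=38$ and $s=+$ we have $M=10$. The tabulated value $\xi_{10}/\sqrt2=3.436\ldots$ gives the expansion quoted in the main text.
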